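# Unit Root Testing after a Search over Trend Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unit root hypothesis is studied for a series of length $T$ whose trend belongs to one of $M$ candidate linear models, each with at most $K$ unrestricted coefficients. The stochastic part is a Gaussian first-order autoregression with root $1-c/T$, zero initial value and unknown variance. For $M\to\infty$ and $K+\log M=o(T)$, the exact worst-case detection boundary is the solution $c^*$ of
$$\frac c\pi\arctan\frac{2c}{\pi K}-\frac K2\log\Big(1+\frac{4c^2}{\pi^2K^2}\Big)=\log M .$$
For $c\ge(1+\varepsilon)c^*$, an explicit test is uniformly consistent for every list of models. For $c=(1-\varepsilon)c^*$, there are lists under which the worst-case power of every test is asymptotically at most its size. Testing at the Bonferroni level $1/M$ can require twice the distance from the unit root. If $K=O(\log M)$, the test remains consistent against local alternatives under non-Gaussian linear process errors and an unmodeled slowly varying trend. For the Gaussian model with $m$ breaks in level and slope at unknown dates, where $m\to\infty$ and $m\log^2T=o(T)$, the boundary has exact order $m/\sqrt{\log m}$.

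## 1 Introduction

Whether an economic time series appears to have a unit root depends on the trend that is fitted to it, and the trend is rarely fixed in advance. Break dates, transition speeds and frequencies are selected from the data. A wider search is more likely to include the true trend, but also more likely to include a curve around which a random walk looks stationary. This paper determines how wide the search can be before the two hypotheses become indistinguishable.

Perron (1989) showed that one trend break can overturn the evidence for a unit root. Christiano (1992) pointed out that the choice of the date must be accounted for, and Zivot and Andrews (1992) did so by minimizing the Dickey-Fuller statistic over dates. Carrion-i-Silvestre, Kim and Perron (2009) and Harvey, Leybourne and Taylor (2013) allowed for a fixed number of breaks. Bierens (1997) used polynomial trends, and Enders and Lee (2012) used trigonometric ones.

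Less is known when the trend model grows with the sample. Phillips (1998, 2002) showed that deterministic regressors can represent a stochastic trend and that critical values diverge with their number. Moon, Perron and Phillips (2007) derived the local power envelope for panels with many incidental trends. These results concern a given set of regressors and involve no search.

Our starting point is Otto (2021), who stressed that too small and too large a trend model both cost power. He avoided the choice by pooling regressions over short blocks, which removes any fixed piecewise Lipschitz trend in the limit, and he left the choice of the blocklength open. A trend of fixed size is, however, slowly evolving in the sense of Elliott, Rothenberg and Stock (1996), so it does not change the asymptotic power envelope. To see the cost of trend uncertainty, one has to let the trend be large and its model be rich.

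We therefore consider an arbitrary list of $M$ linear trend models with at most $K$ unbounded coefficients each, where $M\to\infty$ and $K+\log M=o(T)$. Under independent Gaussian errors we find, with its exact constant, the smallest $c=T(1-\rho)$ that can be detected for all such lists. It behaves like $2\log M$ when the search dominates and like $\pi(3K^3\log M/4)^{1/4}$ when the coefficients dominate. The test that attains it asks whether some model in the list makes the low frequencies of the data fit a stationary autoregression. The lower bound uses a least favorable list, and a particular list may be easier. For the list of all broken linear trends we determine the exact order of the boundary, which is within logarithmic factors of the worst case.

Several tools come from elsewhere. Low-frequency cosine transforms were used by Müller and Watson (2008). The lower bound rests on the soft covering lemma of Wyner (1975) and Han and Verdú (1993). The size bound uses a change of measure of the kind found in converse theorems for lossy compression (see Kostina and Verdú 2012). For broken trends we adapt the characteristic function methods of Cai and Jin (2010) and Comminges, Collier, Ndaoud and Tsybakov (2021); see also Kotekal and Gao (2024). The latter two papers obtain a related logarithmic gain for variance estimation with independent observations and a sparse mean.

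Section 2 presents the model and the boundary. Section 3 constructs the test, and Section 4 extends it to serially correlated errors. Section 5 treats broken trends, and Section 6 concludes. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\operatorname{dist}$ is Euclidean distance, $\mathrm{TV}$ is total variation distance, and $\preceq$ is the positive semidefinite order. The symbol $\Theta(\cdot)$ denotes exact order, and $C$ is a constant that may change between occurrences. The difference matrix $D$ is defined by $Dy=(y_1,y_2-y_1,\dots,y_T-y_{T-1})'$. Limits are taken as $T\to\infty$.

## 2 The detection boundary

We observe
$$y_t=d_t+x_t,\qquad x_t=\rho x_{t-1}+u_t,\qquad t=1,\dots,T,$$
where $0\le\rho\le1$, and we write $a=1-\rho$.

**Assumption 1 (trend component).** *The nonstochastic vector $d$ belongs to $\mathcal V=V_1\cup\dots\cup V_M$, where the $V_j$ are known linear subspaces of $\mathbb R^T$ of dimension at most $K$, and $K\ge1$. The list may depend on $T$. With $L=\log M$, we have $L\to\infty$ and $K+L=o(T)$.*

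Each choice of break dates, frequencies or transition parameters on a grid gives one subspace. The models need not be nested, smooth or of the same type.

**Assumption 2 (Gaussian errors).** *The initial value is $x_0=0$, and the $u_t$ are independent $\mathcal N(0,\sigma^2)$ with unknown $\sigma>0$.*

The difficulty of the testing problem is measured by
$$R_T(c,\mathcal V)=\inf_\varphi\Big\{\sup_{\rho=1}E[\varphi]+\sup_{0\le\rho\le1-c/T}E[1-\varphi]\Big\}.$$
The infimum is over all randomized tests, and both suprema also run over $d\in\mathcal V$ and $\sigma>0$. Thus $R_T\to0$ means that a uniformly consistent test exists, and $R_T\to1$ means that, in the worst case, no test improves on ignoring the data.

Define
$$F(r)=r\arctan r-\log(1+r^2),\qquad \mathcal I(c,K)=\frac K2F\Big(\frac{2c}{\pi K}\Big).$$
Since $F(0)=F'(0)=0$ and $F''(r)=2r^2/(1+r^2)^2$, the function $\mathcal I$ is convex and strictly increasing in $c\ge 0$. Let $c^*=c^*(K,L)$ solve $\mathcal I(c^*,K)=L$. We have $F(r)\sim r^4/6$ as $r\to0$ and $F(r)\sim\pi r/2$ as $r\to\infty$, and $F(r)\le\pi r/2$ throughout. Hence $c^*\ge2L$ and $c^*=\Theta((K+L)^{3/4}L^{1/4})$, with
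$$c^*\sim2L\ \text{ if }K/L\to0,\qquad c^*\sim\pi(3K^3L/4)^{1/4}\ \text{ if }K/L\to\infty. \tag{1}$$
The ratio $c^*/L$ depends only on $K/L$. Table 1 gives some values.

**Table 1: The detection boundary**

| $K/L$ | $\to0$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $c^*/L$ | 2 | 2.67 | 5.59 | 20.4 | 99.1 |

**Theorem 1.** *Let $K$ and $M$ satisfy Assumption 1, let Assumption 2 hold, and fix $0<\varepsilon<1$.*

*(a) For every sequence of lists, $R_T((1+\varepsilon)c^*,\mathcal V)\to0$.*

*(b) For some sequence of lists, $R_T((1-\varepsilon)c^*,\mathcal V)\to1$. Moreover, there are distributions for $d$ on these lists under which the law of $y$, with $\rho=1-(1-\varepsilon)c^*/T$ and $\sigma^2=\rho$, approaches that of a standard Gaussian random walk in total variation.*

The obvious way to account for a search is to test within each model at a Bonferroni level. The next result shows that this can lose a factor of two, whatever the ratio of $K$ to $L$.

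**Theorem 2.** *Under the conditions of Theorem 1, there are subspaces $V$ of dimension $K$ with the following property. If a test has level $1/M$ for the hypothesis $\rho=1$, $d\in V$, then the infimum of its power over $d\in V$ and $\sigma>0$ at $\rho=1-2(1-\varepsilon)c^*/T$ tends to zero.*

Both results are best understood in the frequency domain. For $k=1,\dots,T$, let
$$\omega_k=\frac{(2k-1)\pi}{2T+1},\qquad f_k(t)=\frac{2\cos((t-\frac12)\omega_k)}{\sqrt{2T+1}},\qquad\lambda_k=\frac1{4\sin^2(\omega_k/2)},$$
and let $z(y)$ be the vector with entries $z_k(y)=f_k'Dy$. The sequence $\lambda_k$ is decreasing, and
$$\frac{T^2}{\pi^2k^2}\le\lambda_k\le\frac{3T^2}{k^2},\qquad\lambda_k\sim\frac{T^2}{\pi^2k^2}\ \text{ if }k\to\infty\text{ and }k/T\to0. \tag{2}$$

**Lemma 1.** *Under Assumption 2, $z(x)\sim\mathcal N(0,\sigma^2\Sigma_\rho)$, where $\det\Sigma_\rho=1$ and*
$$\Sigma_\rho^{-1}=\operatorname{diag}(\rho+a^2\lambda_k)+\rho a\,\iota\iota',\qquad\iota_k=\textstyle\sum_tf_k(t).$$
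*In particular, $\Sigma_\rho=\operatorname{diag}(v_k)-gg'$ for some vector $g$, where $v_k=(\rho+a^2\lambda_k)^{-1}\le4$.*

Under a unit root the $z_k(x)$ are white noise. Under a local alternative their variances are reduced by a factor of about $\{1+c^2/(\pi k)^2\}^{-1}$. A trend hides stationarity if it supplies the missing variance. When $L=O(K)$, the least favorable list spends about half of its coefficients on the lowest $K/2$ frequencies. The other half, together with the choice of the model, fills in all higher frequencies.

## 3 A minimum residual statistic for unit root testing

Fix a target alternative $\bar c>0$ and integers $K<n\le N\le T/2$. Let
$$r=\frac{2\bar c}{\pi K},\qquad\gamma=1+r^2,\qquad\kappa=\frac{r^2}{\gamma},\qquad w_k=\min\Big\{\gamma,\ 1+\frac{\bar c^2}{\pi^2k^2}\Big\}.$$
We use a weighted band of low frequencies for testing and a band of higher frequencies for estimating the variance:
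$$Z(y)=\big(w_k^{1/2}z_k(y)\big)_{k\le n},\qquad\widetilde Z(y)=\big(z_k(y)\big)_{N<k\le2N}.$$
Choose subspaces $U_j\supseteq Z(V_j)$ and $\widetilde U_j\supseteq\widetilde Z(V_j)$ of dimension exactly $K$, adding arbitrary fixed regressors where necessary. Define
$$S=\min_j\operatorname{dist}^2(Z(y),U_j),\qquad\hat\sigma^2=\frac{\min_j\operatorname{dist}^2(\widetilde Z(y),\widetilde U_j)}{N-K},\qquad\tau(s)=\frac\kappa2\Big(\frac S{s^2}-(n-K)\Big).$$

Under the alternative, the true model gives a residual sum of squares of at most about $\sigma^2(n-K)$. The next lemma bounds how well a random walk can be fitted by any model in the list. It holds in finite samples and does not require the trend to belong to the list.

**Lemma 2.** *Let Assumption 2 hold with $\rho=1$. For every list, every $d\in\mathbb R^T$ and every $x>0$,*
$$P\Big(\tau(\sigma)<\mathcal I(\bar c,K)-L-\frac{\kappa r^2}2\Big(1+\frac{K^2}{4n}\Big)-x-\kappa\sqrt{nx}\Big)\le2e^{-x}.$$

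The gain over the Bonferroni correction has a simple source. A random walk may look stationary because its own low-frequency components happen to be small. This event is common to all models, and the proof counts it only once.

**Lemma 3.** *Let Assumptions 1 and 2 hold, let $K/N\to0$, and put $\delta_N=N^{-1/2}+(\sqrt{KL}+L)/N$. Uniformly in the list, $d$, $\rho$ and $\sigma$,*
$$v_N\{1-O_P(\delta_N)\}\le\hat\sigma^2/\sigma^2\le v_{2N}\{1+O_P(N^{-1/2})\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $L=O(K)$. Fix $0<\varepsilon<1$, and let $\bar c$ solve $\mathcal I(\bar c,K)=(1+\varepsilon)L$. Let $n=AK$, where $A$ is a sufficiently large integer depending only on $\varepsilon$ and $\sup L/K$, and let $n/N\to0$. Consider the test that rejects when*
$$\tau(\hat\sigma)\le\varepsilon L/2 .$$
*Uniformly in the list, $d\in\mathcal V$ and $\sigma$, its rejection probability tends to zero for $\rho=1$, and to one uniformly over $0\le\rho\le1-\bar c/T$.*

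By convexity, $\bar c\le(1+\varepsilon)c^*$. The condition $L=O(K)$ costs nothing, because $K$ is only an upper bound on the dimensions. It may be replaced by $\max\{K,\lceil\eta L\rceil\}$, and by (1) this changes $c^*$ by an arbitrarily small fraction when $\eta$ is small.

The critical value depends on the list only through $K$ and $M$, so it needs no simulation. The ratio $T/n$ plays the role of a blocklength, and Theorem 3 sets it to the order $T/(K+L)$.

## 4 Testing under short-run dynamics

We now allow for serial correlation, non-Gaussian innovations and a trend that lies outside the list.

**Assumption 3 (serially correlated errors and unmodeled trend).** *The series is $y=d+\tilde d+x$, where $\|D\tilde d\|^2=o_P(L)$ and $x_0=O_P(1)$. The errors are $u_t=\sum_{i\ge0}\psi_ie_{t-i}$, with $\sum_i|\psi_i|<\infty$ and $\sigma=|\sum_i\psi_i|>0$. The $e_t$ are i.i.d. with mean zero and unit variance. Neither their law nor the $\psi_i$ depend on $T$.*

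A fixed piecewise Lipschitz function of $t/T$, as in Otto (2021), satisfies $\|D\tilde d\|^2=O(1)$. The term $\tilde d$ may also be random and depend on the errors. No pre-whitening is needed: if $N=o(T)$, both frequency bands lie near zero and share the same long-run variance.

**Lemma 4.** *Let the errors satisfy Assumption 3, and let $x_0=0$ and $N=o(T)$. On a suitable probability space there is a process $x^G$ that satisfies Assumption 2 with the same $\rho$ and $\sigma$, such that*
$$\sup_{0\le\rho\le1}\ \max_{k\le2N}E\big[(z_k(x)-z_k(x^G))^2\big]\to0 .$$

**Theorem 4.** *Let Assumptions 1 and 3 hold with $K=\Theta(L)$, and apply the test of Theorem 3 with $N=o(T)$. Uniformly in the list and $d\in\mathcal V$, its rejection probability tends to zero for $\rho=1$, and to one uniformly over $\bar c\le T(1-\rho)\le N$.*

After enlarging $K$ as in Section 3, this covers all lists with $K=O(L)$.

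## 5 Trends with many breaks

Let $\mathcal B_m$ be the set of sequences that are affine in $t$ on each of at most $m+1$ intervals partitioning $\{1,\dots,T\}$. Level and slope may change by any amount, and the dates need not be separated. This is a list with $K=2m+2$ and $M=\binom{T-1}m$. For $m=o(T)$, the general boundary is therefore $c^*\sim2m\log(T/m)$. The next result shows that this standard list is nearly least favorable.

**Theorem 5.** *Let Assumption 2 hold, and let $m\to\infty$ with $m\log^2T=o(T)$. Then*
$$\text{(a)}\quad R_T\Big(\frac{m}{20\sqrt{\log m}},\mathcal B_m\Big)\to1,\qquad\qquad\text{(b)}\quad R_T\Big(\frac{200\,m}{\sqrt{\log m}},\mathcal B_m\Big)\to0 .$$

The constants are not optimized. Part (a) uses only changes in slope. If the dates are known, then $c/m^{3/4}\to\infty$ is enough for consistency. This follows from Theorem 1(a) by repeating one model a slowly growing number of times, and it agrees with the panel rate of Moon, Perron and Phillips (2007). Not knowing the dates thus costs a polynomial factor in $m$.

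The test for part (b) is based on blocks. Let $B=\lfloor(T-1)/(16m)\rfloor$, $t_i=1+2(i-1)B$ and $\ell=\frac12\log m$, and define
$$\xi_i=\frac{y_{t_i+2B}-2y_{t_i+B}+y_{t_i}}{\sqrt{2B}},\qquad\mathcal C(s)=\frac1{8m}\sum_{i=1}^{8m}\cos\big(\sqrt\ell\,\xi_i/s\big).$$
Compute $\hat\sigma^2$ for the list $\mathcal B_m$ with $N=\lfloor T/2\rfloor$, and round it down to an integer power $\hat s^2$ of $1+\ell^{-2}$. The unit root is rejected if $\mathcal C(\hat s)>2m^{-1/4}$.

## 6 Conclusion

In the Gaussian autoregression, the worst-case cost of a large search over trend models is given exactly by the equation $\mathcal I(c,K)=\log M$. When the search dominates, each doubling of the list raises the smallest detectable value of $T(1-\rho)$ by $2\log2$ on average. One test attains the boundary for all lists, and the familiar search over break dates comes within logarithmic factors of it. The boundaries are asymptotic and assume a constant innovation variance. We have not studied small-sample performance or the computation of $S$ for very long lists.

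## Appendix: Proofs

### A.1 Auxiliary results

For independent standard normal $\xi_k$, weights $b_k\ge0$ that are not all zero, and $x>0$, Lemma 1 of Laurent and Massart (2000) states that each of the events
$$\sum b_k(\xi_k^2-1)\le-2\|b\|\sqrt x,\qquad\sum b_k(\xi_k^2-1)\ge2\|b\|\sqrt x+2x\max b_k \tag{A.1}$$
has probability at most $e^{-x}$. We also use the elementary integrals
$$\int_1^\infty\log\Big(1+\frac{r^2}{s^2}\Big)ds=2F(r)+\log(1+r^2),\qquad\int_1^\infty\frac{r^2\,ds}{r^2+s^2}=r\arctan r. \tag{A.2}$$

The first lemma is the soft covering lemma in the form of Hayashi (2006). We include its short proof.

**Lemma A.1.** *Let $Y$ have conditional density $p(\cdot\mid X)$ and positive marginal density $p$, and put $i=\log\{p(Y\mid X)/p(Y)\}$. For every real $t$ and integer $M'\ge1$ there are values $x_1,\dots,x_{M'}$ of $X$ with*
$$\mathrm{TV}\Big(\frac1{M'}\sum_jp(\cdot\mid x_j),\ p\Big)\le P(i>t)+\tfrac12(e^t/M')^{1/2}.$$

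*Proof.* Draw independent copies $X_j$ of $X$. The ratios $p(y\mid X_j)/p(y)$ have mean one. Split each according to whether it exceeds $e^t$. The average of the small parts has variance at most $e^t/M'$. The average of the large parts has mean absolute deviation at most twice its mean, and this mean integrates against $p$ to $P(i>t)$. The bound therefore holds in expectation, and hence for some realization. ∎

**Lemma A.2.** *Let $\Sigma$ be positive definite, let $H=\sum_ib_ib_i'$ be a finite sum, and put $\mathcal J=\log\det(\Sigma+H)-\log\det\Sigma$. For every $Q\ge1$ there are laws $\pi_0,\pi_1$ of linear combinations of the $b_i$ with independent coefficients, such that the expected number of nonzero coefficients is at most $Q^2\mathcal J/2$ and*
$$\mathrm{TV}\big(\pi_0*\mathcal N(0,\Sigma+H),\ \pi_1*\mathcal N(0,\Sigma)\big)\le C\mathcal Je^{-Q^2/4},$$
*where $C$ is an absolute constant.*

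*Proof.* Let $\Psi_1(\omega)$ and $\Psi_0(\omega)$ be the sums of $2Q^2(\pi k)^{-2}\{\cos(k\pi\omega/Q)-1\}$ over odd and even $k\ge1$, respectively. These functions are $2Q$-periodic. On $[-Q,Q]$ they equal $-Q|\omega|/2$ and $\omega^2/2-Q|\omega|/2$. For $0<t\le1$, the function $e^{t\Psi_j}$ is the characteristic function of a compound Poisson variable $A_j(t)$, which is nonzero with probability at most $tQ^2/4$.

Let $f$ be the difference between the densities of $A_1(t)+\mathcal N(0,1)$ and $A_0(t)+\mathcal N(0,1+t)$. Its Fourier transform
$$\hat f(\omega)=e^{-\omega^2/2}\big(e^{t\Psi_1(\omega)}-e^{t\Psi_0(\omega)-t\omega^2/2}\big)$$
vanishes on $[-Q,Q]$. Outside this interval, $-\omega^2/2\le\Psi_j\le0$ and $|\Psi_j'|\le|\omega|$ almost everywhere, so that $|\hat f|+|\hat f'|\le Ct|\omega|^3e^{-\omega^2/2}$. The Cauchy-Schwarz inequality and Plancherel's theorem give
$$\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})\le Cte^{-Q^2/4}. \tag{A.3}$$

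Now put $\Sigma_i=\Sigma+\sum_{l\le i}b_lb_l'$ and $t_i=b_i'\Sigma_{i-1}^{-1}b_i$. After dropping zero terms and splitting the others into equal parts, we may assume $0<t_i\le1$. Since $\sum\log(1+t_i)=\mathcal J$, we have $\sum t_i\le2\mathcal J$. Let $\pi_{j,i}$ be the law of $A_j(t_i)t_i^{-1/2}b_i$, and let $\pi_j$ be the convolution of these laws over $i$. This gives the bound on the number of coefficients.

After multiplication by $\Sigma_{i-1}^{-1/2}$, the laws $\pi_{1,i}*\mathcal N(0,\Sigma_{i-1})$ and $\pi_{0,i}*\mathcal N(0,\Sigma_i)$ differ in only one direction, where (A.3) applies. Convolution does not increase total variation. Replacing one term at a time and summing the errors proves the claim. ∎

### A.2 Proof of Lemma 1

Since $f_k(0)=f_k(1)$ and $f_k(T+1)=0$, the unit vectors $f_k$ are eigenvectors of $DD'$ with distinct eigenvalues $1/\lambda_k$. Hence $\|Dx\|^2=\sum z_k^2$, $\|x\|^2=\sum\lambda_kz_k^2$ and $x_T=\iota'z$, where $z=z(x)$. Expanding the squares gives
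$$\sum_t(x_t-\rho x_{t-1})^2=\rho\|Dx\|^2+a^2\|x\|^2+\rho a\,x_T^2,$$
which identifies $\Sigma_\rho^{-1}$. The map from $u$ to $z$ has determinant $\pm1$. The last claim follows from the Sherman-Morrison formula and $\rho+a^2\lambda_k\ge\rho+a^2/4\ge1/4$. ∎

### A.3 Proof of Theorem 1

*(a)* Let $K'=\max\{K,\lceil\eta L\rceil\}$. By (1) and $c^*\ge2L$, we can fix $\eta>0$ such that $c^*(K',L)\le(1+\varepsilon/3)c^*(K,L)$ for large $T$. Apply Theorem 3, whose proof is independent of the present one, with $K'$ and $\varepsilon/3$. Then $\bar c\le(1+\varepsilon/3)^2c^*\le(1+\varepsilon)c^*$.

*(b)* We compare the null point $\rho=1$, $\sigma^2=1$, $d=0$ with the alternative $\rho=1-c/T$, $\sigma^2=\rho$. Let $s_1\ge\dots\ge s_T$ be the eigenvalues of $\rho^{-1}a^2\operatorname{diag}(\lambda_k)+a\iota\iota'$, and put $h_k=s_k/(1+s_k)$. By Lemma 1, a rotation $Y$ of $z(y)$ has law
$$\mathcal N(0,I)\ \text{ under the null},\qquad\mathcal N(\theta,\operatorname{diag}(1-h_k))\ \text{ under the alternative}. \tag{A.4}$$
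Here $\theta$ is an invertible linear image of $d$, so subspaces for $\theta$ are trend models. For $c=o(T)$, eigenvalue interlacing and (2) give
$$s_k\le\frac{Cc^2}{k^2}\ \ (k\ge2),\qquad s_k\sim\frac{c^2}{\pi^2k^2}\ \ (k\to\infty,\ k/T\to0). \tag{A.5}$$

We say that a covariance matrix $\Sigma$ is *raised to $\Sigma'$ at cost $(k,\ell)$* if some law $\pi$, supported on at most $e^\ell$ subspaces of dimension at most $k$, satisfies $\mathrm{TV}(\pi*\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\to0$. Costs add over a fixed number of successive steps, or of steps on independent groups of coordinates. Indeed, one convolves the laws $\pi$ and takes sums of subspaces. For $c=(1-\varepsilon)c^*$, we must raise $\operatorname{diag}(1-h_k)$ to $I$ at cost $(K,L)$.

Lemma A.1 provides such steps. Suppose that $\theta$ lies in a subspace of dimension at most $k$ that is determined by a random element $X$, and that $Y=\theta+\mathcal N(0,\Sigma)$ has law $\mathcal N(0,\Sigma')$. If $\ell\ge0$ and $P(i>\ell+L^{2/3})\to0$, then $\Sigma$ is raised to $\Sigma'$ at cost $(k,\ell+o(L))$. This follows by taking $M'=\lceil\exp(\ell+2L^{2/3})\rceil$.

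In the rest of this proof let $r=2c^*/(\pi K)$, so that $L=KF(r)/2$. We need the infimum of the total variation distance over lists and priors to tend to zero. It suffices to show this along subsequences on which $r\to r_\infty\in[0,\infty]$.

*Case $r_\infty=\infty$.* Here $c^*\sim2L$. Take $X=\theta\sim\mathcal N(0,\operatorname{diag}(h_k))$. Then $i=\frac12\sum\{\log(1+s_k)+Y_k^2-\xi_k^2\}$, where $Y_k$ and the standardized noise $\xi_k$ are standard normal with squared correlation $1-h_k$. Since $\det\Sigma_\rho=1$,
$$E[i]=\tfrac12\sum\log(1+s_k)=-\tfrac T2\log\rho\sim(1-\varepsilon)L,\qquad\operatorname{Var}[i]=\sum h_k\le2E[i].$$
By Chebyshev's inequality, the cost is $(1,(1-\varepsilon+o(1))L)$.

*Case $r_\infty<\infty$.* Here $K\to\infty$ and $L=\Theta(Kr^4)$. Fix a large integer $J$. Let $k_0=\lfloor(1-\varepsilon)K/2\rfloor$ and, for $0\le l\le J^2$,
$$k_l=\lfloor(1+l/J)k_0\rfloor,\qquad p_l=(1+l/J)^{-2}.$$
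By (A.5), $s_{k_l}\sim r^2p_l$. For $l\ge1$, band $l$ consists of the $n_l$ indices $k_{l-1}<k\le k_l$. Put $\bar s_k=s_{k_l}$ in band $l$, and $\bar s_k=0$ beyond the last band.

*Step 1: the lowest frequencies.* Independent priors $\theta_k\sim\mathcal N(0,h_k)$ raise the first $k_0$ variances to one at cost $(k_0,0)$.

*Step 2: leveling the bands.* We raise the variances with $k>k_0$ from $1/(1+s_k)$ to $1/(1+\bar s_k)$. After rescaling, this means raising $1-\tilde h_k$ to one, where $0\le\tilde h_k\le s_k-\bar s_k$. Telescoping over the bands and using (A.5) beyond them gives, for large $T$,
$$\sum\tilde h_k\le CKr^2/J,\qquad\max\tilde h_k\le Cr^2/J\le1/2,$$
with $C$ independent of $J$. Let $\tilde K=\lfloor\varepsilon K/2\rfloor$. Let $X$ be a matrix with $\tilde K$ independent $\mathcal N(0,\operatorname{diag}(\tilde h_k))$ columns, and let $\theta=X\beta$, with $\beta$ independent and uniform on the unit sphere. Then $Y$ is standard normal.

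Let $\varrho$ be the inner product of two independent copies of $\beta$. Write $\phi$ for the standard normal density and $\phi_b$ for the standard bivariate normal density with correlation $b$. Since $\int\phi_b(y,y)/\phi(y)\,dy=1/(1-b)$, integrating first over $X$ gives
$$E[e^i]=E\int\frac{p(y\mid X)^2}{p(y)}dy=E\prod_k\frac1{1-\varrho\tilde h_k}\le\exp\Big\{\frac{(\sum\tilde h_k)^2}{2\tilde K}+\sum\tilde h_k^2\Big\}\le e^{CL/J^2}.$$
We used $-\log(1-b)\le b+b^2$ for $|b|\le1/2$, and $E[e^{t\varrho}]\le e^{t^2/(2\tilde K)}$. By Markov's inequality, the cost is $(\tilde K,CL/J^2+o(L))$.

*Step 3: filling the bands.* The covariance in band $l$ is now $(1-h)I$ with $h=h_{k_l}$. Let $K_l=\lfloor p_ln_l\rfloor$ and $\hat p=K_l/n_l$, so that $\hat p\to p_l$. Let $X$ be a uniformly distributed subspace of dimension $K_l$. Give $\theta$ a uniform direction in $X$ and an independent squared length distributed as $h\chi^2_{n_l}$. Then $\theta\sim\mathcal N(0,hI)$, and $Y$ is standard normal.

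For comparison, let $q(\cdot\mid X)$ be the density of $Y$ when $\theta$ is instead normal with variance $h/\hat p$ in each direction of $X$. Under the two priors, $\|\theta\|^2/(hn_l)$ has density
$$\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\,x^{-1}(xe^{1-x})^\alpha,$$
with $\alpha=n_l/2$ and $\alpha=K_l/2$, respectively. Since $xe^{1-x}\le1$ and $n_l/K_l$ is bounded, Stirling's formula bounds the ratio of the first density to the second by a constant $C_J$. Hence $p(\cdot\mid X)\le C_Jq(\cdot\mid X)$, and
$$P(i>t)\le C_J\,P_q\Big(\log\frac{q(Y\mid X)}{p(Y)}>t-\log C_J\Big).$$
The density $q$ is normal, with variance $1-h+h/\hat p$ on $X$ and $1-h$ on its orthogonal complement. Under $q$, the logarithm therefore has variance at most $n_lh^2/\hat p=O(L)$ and mean
$$I_l=\frac{n_l}2s_{k_l}^2\,\Phi(s_{k_l},\hat p),\qquad\Phi(s,p)=\frac{\log(1+s)-p\log(1+s/p)}{s^2}.$$
By Chebyshev's inequality, band $l$ costs $(K_l,I_l+o(L))$.

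*Total cost.* We have $\sum K_l\le\sum_{l\ge1}p_l(k_0/J+1)\le k_0+J^2$. The total dimension is thus at most $2k_0+J^2+\tilde K\le K$ for large $T$.

The function $\Phi$ extends continuously by $\Phi(0,p)=(1-p)/(2p)$, and $0\le p^2\Phi(s,p)\le p/2$. For fixed $J$,
$$\frac{\sum_lI_l}{k_0r^4}\to\frac1{2J}\sum_{l=1}^{J^2}p_l^2\,\Phi(r_\infty^2p_l,p_l).$$
As $J\to\infty$, dominated convergence and (A.2) show that the right side tends to
$$\frac12\int_1^\infty s^{-4}\Phi(r_\infty^2s^{-2},s^{-2})\,ds=\frac{F(r_\infty)}{r_\infty^4},$$
which is read as $1/6$ if $r_\infty=0$. Finally, $k_0F(r)\sim(1-\varepsilon)L$. For a sufficiently large fixed $J$, the logarithm of the total number of subspaces is therefore eventually below $L$.

This proves the total variation statement. Since $0\in\mathcal V$, it implies $R_T\to1$. ∎

### A.4 Proof of Theorem 2

Use (A.4) with $c=2(1-\varepsilon)c^*$. Let $V$ correspond to the first $K$ coordinates, and give them independent priors $\mathcal N(0,h_k)$. The log-likelihood ratio of the resulting mixture against the null is $\Lambda=\frac12\sum_{k>K}\{\log(1+s_k)-s_kY_k^2\}$. Put $G(s)=\log(1+s)-s/(1+s)$. Under the mixture, $\Lambda$ has mean $\mu=\frac12\sum_{k>K}G(s_k)$ and variance $\frac12\sum_{k>K}h_k^2\le2\mu$.

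The function $G$ is increasing, with $G(s)\le s^2/2$ and $G(bs)\le b^2G(s)$ for $b\ge1$. Also, $L=\Theta(c^4/(K+c)^3)$. By (A.5), the terms with $k>J(K+c)$ contribute $O(L/J^3)$ to $\mu$. The terms with $K<k\le c/J$ contribute $O(cJ^{-1}\log J)$, and they occur only when $L=\Theta(c)$. For the remaining terms, $s_k\sim c^2/(\pi k)^2$ uniformly. Letting $T\to\infty$ and then $J\to\infty$, and using (A.2) and convexity, we obtain
$$\mu\le\frac12\int_K^\infty G\Big(\frac{c^2}{\pi^2k^2}\Big)dk+o(L)=\mathcal I(c/2,K)+o(L)\le(1-\varepsilon+o(1))L .$$
The average power of a test of level $1/M$ is at most $P(\Lambda>(1-\varepsilon/2)L)+e^{(1-\varepsilon/2)L}/M$, which tends to zero. ∎

### A.5 Proof of Lemma 2

We may take $\sigma=1$. Then $Z(y)=Z(d)+\zeta$, where $\zeta_k=w_k^{1/2}\xi_k$ and the $\xi_k$ are independent standard normal. Let $p$ be the density of $\zeta$, and let $q$ be that of $\mathcal N(0,\gamma I_n)$.

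Under $q$, the squared distance to the affine space $U_j-Z(d)$ is $\gamma$ times a possibly noncentral $\chi^2_{n-K}$ variable. Since $1+\kappa\gamma=\gamma$, summing over $j$ gives
$$E\Big[\frac{q(\zeta)}{p(\zeta)}e^{-\kappa S/2}\Big]\le M\gamma^{-(n-K)/2}.$$
Moreover, $\log\{q(\zeta)/p(\zeta)\}=\frac12\sum_k\{\log(w_k/\gamma)+(1-w_k/\gamma)\xi_k^2\}$. Put $h(w)=\log w-(w-1)/\gamma$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\tau(\sigma)\ge\frac12\Big\{\sum_{k\le n}h(w_k)-Kh(\gamma)\Big\}-L-x+\frac12\sum_{k\le n}\Big(1-\frac{w_k}\gamma\Big)(\xi_k^2-1).$$
Since $0\le1-w_k/\gamma\le\kappa$, (A.1) shows that the last term is at least $-\kappa\sqrt{nx}$ with probability at least $1-e^{-x}$.

It remains to bound the first term. Extend $w_k$ to real $k>0$ by its defining formula, so that $w_k=\gamma$ exactly when $k\le K/2$. By (A.2),
$$\int_0^\infty h(w_k)\,dk=\frac K2h(\gamma)+\frac K2\{2F(r)+\log\gamma-\kappa\}=Kh(\gamma)+2\mathcal I(\bar c,K).$$
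The integrand is nonnegative, nonincreasing, and at most $\kappa(w_k-1)$. The sum is therefore at least the integral over $[1,n]$. The omitted parts of the integral are at most $\kappa r^2$ and $\kappa r^2K^2/(4n)$. ∎

### A.6 Proof of Lemma 3

Take $\sigma=1$. The covariance of $\widetilde Z(x)$ is at most $v_{2N}I$. Using the true model shows that $(N-K)\hat\sigma^2$ is stochastically at most $v_{2N}\chi^2_{N-K}$, which gives the upper bound.

For the lower bound, let $\tilde g$ be the restriction to the band of the vector $g$ in Lemma 1. Adding $\tilde g$ to each $\widetilde U_j$ can only reduce the distances. The new distances do not change when an independent standard normal multiple of $\tilde g$ is added to the data. We may thus assume that the noise covariance is $\operatorname{diag}(v_k)\succeq v_NI$.

Write the noise as $v_N^{1/2}\xi+\zeta$, with $\xi\sim\mathcal N(0,I_N)$ independent of $\zeta$. Condition on $\zeta$, and add $\widetilde Z(d)+\zeta$ to each subspace as well. The minimal squared distance is then at least
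$$v_N\big(\|\xi\|^2-\max_j\|P_j\xi\|^2\big),$$
where the $P_j$ are fixed projections of rank at most $K+2$. By (A.1) with $x=2L$, the maximum is at most $K+C(\sqrt{KL}+L)$ with probability at least $1-e^{-L}$. Since $\|\xi\|^2=N+O_P(\sqrt N)$, the claim follows. ∎

### A.7 Proof of Theorem 3

Since $F(r)=2(1+\varepsilon)L/K$ is bounded, so is $r$. Hence $L=\Theta(Kr^4)$, $\kappa=\Theta(\sqrt{L/K})$ and $K\to\infty$.

Let $\rho=1$. We have $\kappa r^2(1+K^2/(4n))/2\le CL(1/K+1/A)$, which is at most $\varepsilon L/4$ for large $A$ and $T$. Lemma 2 with $x=\sqrt L$ gives $\tau(\sigma)\ge2\varepsilon L/3$ with probability tending to one. Equivalently, $S/\sigma^2\ge n-K+4\varepsilon L/(3\kappa)$, and this lower bound is $O(K)$. Since $v_{2N}=1$, Lemma 3 yields
$$\tau(\hat\sigma)\ge2\varepsilon L/3-O_P(\kappa KN^{-1/2})=2\varepsilon L/3-o_P(L). \tag{A.6}$$

Now let $a\ge\bar a=\bar c/T$. For $k\le n$, the ratio $(b+\lambda_N)/(b+\lambda_k)$ is nondecreasing in $b\ge0$, and $\rho/a^2\le1/\bar a^2$. By (2), $w_k\le1+\bar a^2\lambda_k$. Therefore
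$$\frac{w_kv_k}{v_N}\le w_k\frac{1+\bar a^2\lambda_N}{1+\bar a^2\lambda_k}\le1+\frac{3\bar c^2}{N^2}.$$
Using the true model and Lemma 1, we see that $S$ is stochastically at most $\sigma^2v_N(1+3\bar c^2/N^2)\chi^2_{n-K}$. Together with Lemma 3, this gives
$$\tau(\hat\sigma)\le O_P\big(\kappa\sqrt K+\kappa K\delta_N+\kappa K\bar c^2/N^2\big)=O_P\big(\sqrt L+LK/N\big)=o_P(L). \tag{A.7}$$
All bounds are uniform in the stated parameters. ∎

### A.8 Proof of Lemma 4

Let $D_\rho$ be the quasi-difference matrix, so that $D_\rho x=u$. Then $z_k(x)=b'u$ with $b=(DD_\rho^{-1})'f_k$. The matrices $D$ and $D_\rho$ commute, and $\|DD_\rho^{-1}\|\le1+a\sum_{j<T}\rho^j\le2$. For $k\le2N$, it follows that
$$\|b\|\le2,\qquad\|D'b\|\le2\lambda_k^{-1/2}\le\eta_T:=4\pi N/T\to0.$$
Also $b_1^2\le2\|b\|\|D'b\|\le4\eta_T$. Extend $b$ by zeros. Its $\ell^2(\mathbb Z)$ distance from its shift by $i$ is at most $\min\{4,i(\eta_T^2+4\eta_T)^{1/2}\}$. By dominated convergence, $b'u-(\sum_i\psi_i)b'e\to0$ in mean square, uniformly in $k$ and $\rho$.

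Choose $B\to\infty$ with $B\eta_T\to0$, and partition the sample into blocks with lengths between $B$ and $2B$. Let $P$ project onto the vectors that are constant on blocks. Then $\|(I-P)b\|\le2B\|D'b\|\to0$.

By the central limit theorem and equality of second moments, each normalized block sum of $e$ can be coupled with a standard normal variable with mean squared error $o(1)$. Do this independently across blocks, and complete these variables to a standard normal vector $e^G$ that has them as its normalized block sums. The coupling errors are independent and centered, so $E[((Pb)'(e-e^G))^2]=o(1)$. The term $((I-P)b)'(e-e^G)$ has mean square at most $4\|(I-P)b\|^2$. The process $x^G$ generated by $(\sum_i\psi_i)e^G$ thus has the required property. ∎

### A.9 Proof of Theorem 4

The initial value adds the sequence $\rho^tx_0$, whose differences have squared norm at most $2x_0^2$. We absorb it into $\tilde d$. Let a superscript $G$ mark statistics computed from $d+x^G$.

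We have $n=\Theta(L)$ and $w_k\le\gamma=O(1)$, and the distance to a set is a 1-Lipschitz function. Lemma 4 and $\|z(\tilde d)\|^2=o_P(L)$ therefore give
$$\sqrt S=\sqrt{S^G}+o_P(\sqrt n),\qquad\hat\sigma=\hat\sigma^G+o_P(1).$$
Moreover, $S^G=O_P(n)$. If $T(1-\rho)\le N$, then $v_N\ge1/4$ by (2), so $\hat\sigma^G$ is bounded away from zero in probability by Lemma 3. Hence $\tau(\hat\sigma)=\tau^G(\hat\sigma^G)+o_P(L)$, and the result follows from (A.6) and (A.7). ∎

### A.10 Proof of Theorem 5

*(a)* Let $c=m/(20\sqrt{\log m})$. Take $\sigma^2=1$ under the null and $\sigma^2=\rho=1-c/T$ under the alternative. The covariance of $Dx$ is then $I$ and $I-H$, respectively, where direct calculation gives
$$H_{st}=\alpha_s\beta_t\quad(s\le t),\qquad\alpha_s=\frac{a(\rho^{-s}+\rho^{s-1})}{1+\rho},\qquad\beta_t=\rho^t.$$
The sequence $\alpha_s$ is increasing and $\beta_t$ is decreasing. Set $\alpha_0=\beta_{T+1}=0$, and let $\mathbf 1_{[i,j]}$ be the indicator vector of an interval. Then
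$$H=\sum_{i\le j}(\alpha_i-\alpha_{i-1})(\beta_j-\beta_{j+1})\,\mathbf 1_{[i,j]}\mathbf 1_{[i,j]}', \tag{A.8}$$
and all coefficients are nonnegative.

Partition the sample into $\lfloor m/2\rfloor$ blocks of length at most $3T/m$. Let $P$ project onto the vectors that are constant on blocks, and put $\Pi=I-P$. Under both hypotheses we include in $Dd$ an independent $\mathcal N(0,\vartheta P)$ component. We then apply Lemma A.2 to (A.8) with $\Sigma=I-H+\vartheta P$. For fixed $T$, as $\vartheta\to\infty$,
$$\mathcal J\to-\log\det(I-\Pi H\Pi).$$

By Lemma 1,
$$H\preceq(I-H)^{-1}-I=\rho^{-1}a^2(DD')^{-1}+a\mathbf 1\mathbf 1'.$$
Here $\Pi\mathbf 1=0$. The matrix $D^{-1}\Pi$ is block diagonal, and each block has Frobenius norm at most $3T/m$. Hence $\|\Pi H\Pi\|=O(c^2/m^2)\to0$ and $\operatorname{tr}(\Pi H\Pi)\le5c^2/m$ for large $T$. We can therefore choose $\vartheta$ such that $\mathcal J\le10c^2/m$.

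Take $Q^2=8\log m$. The two mixtures are then at total variation distance $O(\mathcal J/m^2)\to0$. The expected number of intervals used is at most $4\mathcal J\log m\le m/10$. This number is a sum of independent indicators, so it is at most $m/4$ with probability tending to one. On that event, $Dd$ is piecewise constant with at most $m$ changes, and so $d\in\mathcal B_m$. Conditioning both priors on this event proves (a).

*(b)* Here $L\le m\log T$, so $\delta_N=o(1/\ell)$. Also $\lambda_N\le1$ for large $T$. By Lemma 3, with probability tending to one, $\hat s$ lies in a nonrandom set of $O(\ell^2)$ grid values $s$ that satisfy
$$\frac{1-o(1/\ell)}{\rho+a^2}\le\frac{s^2}{\sigma^2}\le5 .$$
If $\rho=1$, the upper bound may be replaced by $1+o(1/\ell)$. Note that $\rho+a^2\le1$.

The $\xi_i$ are orthonormal linear combinations of the differences $y_t-y_{t-1}$, $t\ge2$. Thus $\mathcal C(s)$ is Lipschitz in these differences with constant $s^{-1}\sqrt{\ell/(8m)}$. Their covariance is at most $4\sigma^2I$, so the Gaussian Poincaré inequality gives $\operatorname{Var}[\mathcal C(s)]=O(\ell/m)$. By Chebyshev's inequality, $\mathcal C(s)-E[\mathcal C(s)]=o_P(m^{-1/4})$ uniformly over the grid values.

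If $\rho=1$, then $E[\mathcal C(s)]\le e^{-\ell\sigma^2/(2s^2)}\le(1+o(1))m^{-1/4}$. The size therefore tends to zero.

Let $a\ge200m/(T\sqrt{\log m})$. Drawing $x_0$ from the stationary distribution changes the differences by a vector with mean squared norm at most $\sigma^2$. This changes $E[\mathcal C(s)]$ by $O(\sqrt{\ell/m})$, so we may compute the expectation for the stationary process. For that process, every $\xi_i$ has variance $\sigma^2\nu$, where
$$\nu=\frac{(1-\rho^B)(3-\rho^B)}{B(1-\rho^2)}.$$
Put $b=\min\{aB,1\}$. We claim that, for large $B$,
$$(\rho+a^2)\nu\le1-b^2/24. \tag{A.9}$$
If $a>1/10$, this follows from $\nu\le30/B$. Otherwise write $\rho=e^{-\alpha}$, so that $\alpha\ge a$ and $1-\rho^2\ge2\rho\alpha$. Then
$$\rho\nu\le1-\frac1{\alpha B}\int_0^{\alpha B}(1-e^{-t})^2dt\le1-\frac{b^2}{12},$$
and $a^2/\rho\le b^2/24$. This proves (A.9).

For large $T$, we have $b\ge200/(17\sqrt{\log m})$, and hence $\ell b^2/48\ge1.4$. At most $m$ of the $8m$ contrasts contain a break, and the others have mean zero. Therefore
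$$E[\mathcal C(s)]\ge\Big(\frac78-\frac18\Big)e^{-\ell\sigma^2\nu/(2s^2)}-o(m^{-1/4})\ge\Big(\frac34e^{1.4}-o(1)\Big)m^{-1/4}.$$
Since $\frac34e^{1.4}>3$, the power tends to one uniformly. ∎
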